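# Beyond Dictatorship: Equilibrium Bounds for Classification without Money

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker must choose a classifier from a fixed class, using labels from $n$ agents who each want the outcome to fit their own data. Without payments, strategyproof (SP) mechanisms cannot guarantee a constant approximation ratio. Even if all agents label the same input points, the best SP ratio is $3-\frac2n$, attained by a random dictator.

We show that both barriers can be passed in equilibrium, still without money. Suppose first that the agents, but not the mechanism, know each other's labels, and that an agent who is indifferent among all classifiers follows instructions. For every concept class and *arbitrary* public inputs, we construct a finite game whose subgame-perfect equilibria are all $(3+\epsilon)$-approximations. With shared inputs the ratio is $2+\epsilon$. Neither constant can be lowered. For shared inputs we then drop both assumptions. A single mechanism has expected error at most $2.9995$ times the expected optimum, under every common prior and in every perfect Bayesian equilibrium. We do not claim that this last bound is tight.

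**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Algorithms, Economics

**Keywords:** Mechanism design, Classification, Implementation

## 1. INTRODUCTION

People who supply training labels often have a stake in the resulting classifier, and may distort their labels to move it. The basic question is how much accuracy this costs when the learner cannot use payments.

The question has mostly been studied through strategyproof mechanisms, in which honesty is a dominant strategy. The answers are discouraging. In general no constant approximation ratio is possible [15, 16]. A constant is possible when all agents label the same points, but then nothing beats a randomly chosen dictator [12].

These results leave open whether the loss comes from the absence of money or from the insistence on dominant strategies. We separate the two. We allow any finite game, and require that *every* equilibrium yields a good classifier.

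### 1.1 Motivation

The main reason to pool data is that different agents see different inputs. This is also the case in which dictatorship fails.

**An example.** Two hospitals with different patients must adopt one of three diagnostic rules. Each hospital has a rule that is perfect on its own patients and useless on the other's. The third rule is almost perfect for both. Neither hospital would choose it as a dictator, so any lottery over dictators is worse than the optimum by an arbitrarily large factor. Yet both hospitals prefer the third rule to a coin toss between their favorites. We look for mechanisms that make use of such common interests.

### 1.2 Related Work

**Strategyproof classification.** Meir, Procaccia and Rosenschein obtained the tight ratio 2 for two classifiers [13], and the ratio 3 for every class under shared inputs [14]. They also proved the negative results for non-shared inputs [15, 16]. Meir, Almagor, Michaely and Rosenschein [12] showed that $3-\frac2n$ is the optimal ratio under shared inputs. Balkanski and Zhu [5] show that advice does not remove this barrier if comparable robustness is required. Feldman, Fiat and Golomb [9] prove a related lower bound of 3 for SP metric voting.

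**Implementation.** Our complete-information game follows Abreu and Matsushima [2] and its sequential version by Glazer and Perry [10]. From them we take the division of the outcome into many small rounds, the separate stage for reporting one's own type, and the punishment of the last liar. Their constructions use small personal penalties. These are unavailable here, since agents with identical preferences cannot be punished separately. We use type-specific punishments, as in [1], together with a sufficient condition related to the two-agent intersection property of Abreu and Sen [3].

Börgers and Smith [6] show that a mechanism without dominant strategies can have equilibria that improve on random dictatorship on all type spaces. We seek a better approximation ratio in all equilibria. Our argument for this sums unilateral deviations, as in the smoothness method [17].

**Other related work.** The Nash product is known to give groups a fair share of a lottery [4]. Classification with shared inputs is a metric voting problem. With *sincere* rankings and an unknown metric, the optimal randomized distortion lies between about 2.11 [7] and about 2.14 [18]. Those results do not address incentives.

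### 1.3 Our Contribution

Our first two results assume complete information among the agents, and that completely indifferent agents follow instructions.

- We remove the shared inputs assumption. For every class, all public inputs and all weights, a finite game achieves the ratio $3+\epsilon$ in every subgame-perfect equilibrium (Theorem 5). When agents have equal stakes, as defined below, the ratio is $3-\frac2n+\epsilon$. The lower bound is $3-\frac2n$ (Theorem 2).
- With shared inputs we achieve $2+\epsilon$ for every class and all weights (Theorem 6). This matches a lower bound of 2 that already holds for two classifiers.

Our third result needs neither assumption.

- With shared inputs, a two-stage mechanism achieves the ratio $3-\frac1{2000}$ in expectation, under every common prior and in every perfect Bayesian equilibrium (Theorem 8). The prior may be correlated, and the mechanism does not know it. This beats the optimal SP ratio for $n>4000$.

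## 2. MODEL AND NOTATIONS

### 2.1 Classification

Let $I=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. The *public data* consist of a concept class $\mathcal C$, weights $w_i>0$ that sum to 1, and a nonempty finite multiset $X_i$ of input points for each agent. Inputs are *shared* if all $X_i$ equal one multiset $X$. We identify classifiers that agree on all these points, so $\mathcal C$ is finite. We assume $|\mathcal C|\ge 2$.

A *dataset* adds each agent's binary labels. Copies of a point may have different labels. The risk $\mathbf R_i(c)$ is the fraction of $X_i$ on which $c$ disagrees with agent $i$. The global risk is $\mathbf R_I=\sum_i w_i\mathbf R_i$, and $\mathrm{OPT}=\min_c\mathbf R_I(c)$. Functions on $\mathcal C$ extend linearly to lotteries.

Let $D_i(c,c')$ be the fraction of $X_i$ on which $c$ and $c'$ differ. Then

$$|\mathbf R_i(c)-\mathbf R_i(c')|\le D_i(c,c')\le \mathbf R_i(c)+\mathbf R_i(c').\tag{1}$$

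Put $\Delta_i=\max_{c,c'}D_i(c,c')$. The *stake* of agent $i$ is the public number $\omega_i=w_i\Delta_i$. Under shared inputs we write $D$ and $\Delta$. For $A\subseteq I$, we write $w(A)$ and $\omega(A)$ for the total weight and stake of $A$.

**Normalized risks.** The *normalized risk* $t_i$ is the positive affine transform of $\mathbf R_i$ with minimum 0 and maximum 1. If $\mathbf R_i$ is constant, we set $t_i=0$ and call the agent *indifferent*. The *state* is $\theta=(t_1,\dots,t_n)$. Only finitely many states are possible for given public data. A *bloc* of $\theta$ is a maximal set of agents with the same nonzero normalized risk.

If $\Delta_i>0$, then (1) lets us write

$$\mathbf R_i/\Delta_i=a+b\,t_i,\qquad a\ge0,\quad 0\le b\le1,\quad a+b\ge\tfrac12,\tag{2}$$

with $b=0$ for an indifferent agent. Any such $a,b$ satisfy

$$a+bt\ge t/2\qquad\text{for all }t\in[0,1].\tag{3}$$

### 2.2 Mechanisms

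A *mechanism* is a finite game with perfect recall that depends only on the public data, and whose outcomes are lotteries over $\mathcal C$. Each agent minimizes her expected risk. There are no payments. The SP benchmark is as follows.

**THEOREM 1 (MEIR, ALMAGOR, MICHAELY AND ROSENSCHEIN [12]).** *With shared inputs, a random dictator mechanism is SP and has ratio $3-\frac2n$. There is a concept class for which no SP mechanism has a better ratio.*

**Complete information.** In Sections 3.1–3.4 the agents know the state. A mechanism is an *$L$-approximation* if, on every dataset, every pure or mixed subgame-perfect equilibrium (SPE) has expected global risk at most $L\cdot\mathrm{OPT}$. An indifferent agent is assumed to make the moves that the mechanism prescribes for her. All other agents may break ties arbitrarily.

**Private information.** In Section 3.5 the labels and the agents' signals are drawn from an arbitrary common prior with finite support. Each agent's signal includes her own labels. No assumption is made about indifferent agents.

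## 3. RESULTS

### 3.1 Lower Bounds

Datasets with the same state induce the same preferences over lotteries, and therefore have the same equilibria. This limits every mechanism.

**THEOREM 2.** *Let $n\ge2$ and $\epsilon>0$. There are public data with equal weights and stakes for which no mechanism is a $(3-\frac2n-\epsilon)$-approximation. There are public data with shared inputs for which no mechanism is a $(2-\epsilon)$-approximation.*

*Proof.* Let $k$ be large and odd. For the first claim, let $X_i$ consist of $k$ copies of a point $x_i$, and let $w_i=\frac1n$. The class is $\{c_1,\dots,c_n\}$, where $c_j$ is positive only on $x_j$. In dataset $S^j$, agent $j$ has $\frac{k+1}2$ negative labels, and all labels of the other agents are negative.

These datasets have the same state. Fix an SPE, and choose $j$ such that it returns $c_j$ with probability at most $\frac1n$. On $S^j$ its risk is at least $\frac1n\left(\frac{k-1}{2k}+1-\frac1n\right)$, whereas $\mathbf R_I(c_j)=\frac1n\cdot\frac{k+1}{2k}$. The ratio tends to $3-\frac2n$ as $k$ grows.

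For the second claim, take $k$ shared copies of one point, the two constant classifiers, and $w_1=\frac12$. Let agent 1 prefer one classifier and all other agents prefer the other. In a fixed SPE, one side gets its favorite with probability at most $\frac12$. Give that side unanimous labels, and give the other side a majority of one label. The risk is at least $\frac14+\frac{k-1}{4k}$, whereas $\mathrm{OPT}\le\frac{k+1}{4k}$. ∎

### 3.2 From Rules to Games

A *rule* $f$ maps states to lotteries. We give a sufficient condition for turning a rule into a mechanism.

**DEFINITION 1.** *A* share function *is a map $\psi:2^I\to[0,1]$ with $\psi(\emptyset)=0$ and $\sum_h\psi(A_h)\le1$ for every family of pairwise disjoint sets $A_h$. A rule $f$* respects *$\psi$ if $t(f(\theta))\le\psi(I\setminus T)$ for every state $\theta$ and every bloc $T$ of $\theta$, where $t$ is the normalized risk of $T$.*

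**LEMMA 3 (IMPLEMENTATION).** *Suppose $f$ respects a share function, and let $0<\epsilon<1$. There is a mechanism of perfect information in which every SPE at state $\theta$ has outcome $(1-\epsilon)f(\theta)+\epsilon z(\theta)$, where $z(\theta)$ is a fixed lottery with full support.*

*Proof.* We build two components and then combine them.

*One round.* Suppose each agent announces a state, and let $\mathbf a$ be the vector of announcements. If all announce $\theta$, put $g(\mathbf a)=f(\theta)$. Otherwise, call $\theta$ *plausible* if all agents who do not announce it belong to one bloc $T_\theta\ne I$ of $\theta$. The sets $I\setminus T_\theta$ are disjoint, because their members announce different states. For each plausible $\theta$, let $g(\mathbf a)$ put probability $\psi(I\setminus T_\theta)$ on a worst classifier of $T_\theta$ at $\theta$. Assign any remaining probability arbitrarily.

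If $T$ is a bloc of $\theta$ with normalized risk $t$, and everyone outside $T$ announces $\theta$, then

$$t(g(\mathbf a))\ge t(f(\theta)).\tag{4}$$

Indeed, for $T=I$ the right side is 0. For $T\neq I$, either the announcements are unanimous or $\theta$ is plausible.

*Rewards and penalties.* For a normalized risk $t\neq0$, subtract its mean from each coordinate and scale the result to a Euclidean unit vector $\hat t$. Set $\hat0=0$. With $\mathbf u$ the uniform lottery, define

$$\mathrm{good}(t)=\mathbf u-\frac{\hat t}{2|\mathcal C|},\qquad \mathrm{bad}(t)=\mathbf u+\frac{\hat t}{2|\mathcal C|}.$$

Both are lotteries with full support. By Cauchy–Schwarz and finiteness, there is $\eta>0$ such that

$$t(\mathrm{good}(t'))-t(\mathrm{good}(t))=t(\mathrm{bad}(t))-t(\mathrm{bad}(t'))\ge\eta$$

for all possible normalized risks $t\ne0$ and $t'\ne t$, and also for $t'=0$.

*The game.* There are $K$ rounds. In round $k$ the agents publicly announce states one after another, giving $\mathbf a^k$. Afterwards each agent in turn reports her own normalized risk $\tilde t_i$. Indifferent agents are instructed to be truthful throughout.

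A *liar* in a round is an agent whose announcement differs from $(\tilde t_1,\dots,\tilde t_n)$. Let $z_k$ be the average of $\mathrm{bad}(\tilde t_j)$ over the liars $j$ of round $k$, or $\mathbf u$ if there are none. Let $z^*$ be $z_k$ for the last round with a liar, or $\mathbf u$ if there is no such round. The outcome is

$$\frac{1-\epsilon}K\sum_k g(\mathbf a^k)+\frac{\epsilon(1-\delta)}n\sum_i\mathrm{good}(\tilde t_i)+\frac{\epsilon\delta}2\Big(z^*+\frac1K\sum_k z_k\Big).$$

Choose $\delta>0$ with $(1-\delta)\eta/n>\delta$, and then $K$ with $\epsilon\delta\eta/(2n^2)>1/K$.

*Equilibria.* A false final report costs at least $\epsilon(1-\delta)\eta/n$ in the second term, and gains at most $\epsilon\delta$ in the third. By backward induction, the final reports are truthful after every history.

Now consider round $k$, assuming that all later rounds are played truthfully after every history. Let $i$ be a non-indifferent agent with bloc $T$, and let $J$ be the set of earlier liars in this round. We prove two claims by backward induction within the round.

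*(a) If $J\not\subseteq T$, then $i$ is truthful.* If she lies, the liars meet two blocs. All later agents are then truthful, and the final set of liars is $J\cup\{i\}$. If she is truthful, further lies can occur only when $J$ lies in a single bloc, and only from that bloc. So in this case $z_k=z^*$ is the average of $\mathrm{bad}(t_j)$ over $J$. Lying therefore raises $t_i(z_k)=t_i(z^*)$ by at least $\frac{\eta}{|J|(|J|+1)}\ge\frac\eta{n^2}$. This outweighs a gain of at most $1/K$ in the first term.

*(b) If $J=\emptyset$, then $i$ is truthful.* If she is truthful, so is the rest of the round. If she lies, then by (a) all liars of the round belong to $T$. By (4), $g(\mathbf a^k)$ is then no better for her. The lottery $z^*=\mathrm{bad}(t_i)$ is no better either, and $z_k=\mathrm{bad}(t_i)$ is strictly worse than $\mathbf u$.

By (b), round $k$ is truthful. Hence all rounds are truthful, and the outcome has the stated form. □

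**REMARK 1.** The map $t\mapsto\mathrm{good}(t)$ is SP and depends on preference intensities. Lemma 8 of [12], which excludes such dependence, therefore needs an extra hypothesis. A finite ratio forces an SP mechanism to be unanimous, and then Hylland's random dictatorship theorem applies (see [8]). None of our proofs uses that lemma or Theorem 1.

We next remove the additive error, including when $\mathrm{OPT}=0$.

**COROLLARY 4.** *Suppose $f$ respects a share function, and $\mathbf R_I(f(\theta))\le L\cdot\mathrm{OPT}$ for every state $\theta$ and every dataset with that state. Then for every $\epsilon>0$ there is an $(L+\epsilon)$-approximation mechanism of perfect information.*

*Proof.* Assume $\epsilon<1$. A classifier with positive global risk has risk at least $r_0=\min_i w_i/|X_i|$. Apply Lemma 3 with parameter $\epsilon r_0$. Its outcome $p$ has full support, and $\mathbf R_I(p)\le L\cdot\mathrm{OPT}+\epsilon r_0$.

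Add a preliminary stage. Agent 1 proposes a classifier, and the agents in turn accept or reject it. It is returned if all accept, and otherwise the game of Lemma 3 is played. Indifferent agents are instructed to accept, and to propose a common favorite of all agents if one exists.

A classifier that is accepted with positive probability in equilibrium is at least as good as $p$ for every agent. Its global risk is thus at most $\mathbf R_I(p)$. This settles the case $\mathrm{OPT}\ge r_0$.

If $\mathrm{OPT}=0$, every non-indifferent agent strictly prefers a common favorite to $p$, so it would be accepted. Hence agent 1 makes a proposal that is accepted with probability 1. Its risk is at most $\epsilon r_0<r_0$, and is therefore 0. ∎

### 3.3 Arbitrary Inputs

**THEOREM 5.** *Under complete information, for all public data and every $\epsilon>0$ there is a $(3+\epsilon)$-approximation mechanism. If all stakes are equal, there is a $(3-\frac2n+\epsilon)$-approximation mechanism.*

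Stakes are equal, for example, when weights are equal and $\mathcal C$ contains some classifier together with its negation.

*Proof.* Agents with zero stake are indifferent, and can be left out of the sums below. We use the following rule.

- The *stake-weighted Nash rule* returns a lottery $p$ that maximizes $\sum_i\omega_i\log(1-t_i(p))$.

Write $\tau_i=t_i(p)$. The objective is finite at the uniform lottery, so $\tau_i<1$. For any classifier $o$, the derivative in the direction of $o$ gives

$$\sum_i\omega_i z_i\le0,\qquad\text{where } z_i=\frac{\tau_i-t_i(o)}{1-\tau_i}\ge-1.\tag{5}$$

If $o$ is a favorite of a bloc $T$, whose members have $\tau_i=\tau$, then (5) gives $\omega(T)\frac{\tau}{1-\tau}\le\omega(I\setminus T)$. So the rule respects the share function $\psi(A)=\omega(A)/\omega(I)$. By Corollary 4 it remains to bound its risk.

Let $o$ be optimal. Fix an agent, take $a,b$ from (2), and write $\tau=\tau_i$ and $t=t_i(o)$. For $\alpha>0$ put

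$$e_i=\frac{\mathbf R_i(p)-(1+\alpha)\mathbf R_i(o)}{\Delta_i}=b(\tau-t)-\alpha(a+bt).$$

The rule has ratio $1+\alpha$ if $\sum_i\omega_ie_i\le0$.

Take $\alpha=2$. If $\tau\ge t$, then $e_i\le\tau-t\le z_i$. If $\tau<t$, then (3) gives $e_i\le-t\le z_i$. Now (5) proves the first claim.

For equal stakes take $\alpha=2-\frac2n\ge1$. If $z_i>0$, then

$$e_i\le\frac{\tau-t}{1-t}=\frac{z_i}{1+z_i}.$$

If $z_i\le0$, then $t=\tau+|z_i|(1-\tau)$. Since $a+b\ge\frac12$,

$$-e_i=\alpha a+b\big(\alpha\tau+(1+\alpha)|z_i|(1-\tau)\big)\ge\min\{\alpha/2,|z_i|\}.$$

Let $Z=\sum_{z_i\le0}|z_i|$. By (5), at most $n-1$ of the $z_i$ are positive, and these sum to at most $Z$. By concavity,

$$\sum_ie_i\le\frac{(n-1)Z}{n-1+Z}-\sum_{z_i\le0}\min\{\alpha/2,|z_i|\}.$$

If $Z\le1$, the first term is at most $\min\{\alpha/2,Z\}$. If $Z\ge1$, it is at most $\alpha Z/2$. The sum on the right is at least as large as each of these quantities. ∎

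### 3.4 Shared Inputs

**THEOREM 6.** *Under complete information, for all public data with shared inputs and every $\epsilon>0$ there is a $(2+\epsilon)$-approximation mechanism.*

Shares proportional to weight lead to a ratio close to 3, even for two classifiers. We instead use the squared weights of the SRD mechanism of [12]. For $a=w(A)$, define

$$\psi(A)=\begin{cases}0,&a\le\frac13,\\[2pt] \dfrac{a^2}{a^2+(1-a)^2},&\frac13<a<\frac23,\\[6pt] 1,&a\ge\frac23.\end{cases}$$

This is a share function. At most two disjoint sets have a positive value, $\psi$ is monotone, and $\psi(A)+\psi(I\setminus A)=1$.

The proof has three steps:

1. Reduce by minimax to a known distribution over datasets.
2. Answer that distribution by weighting classifiers in inverse proportion to their average distance from the optimum. This extends the weights $w_i/(1-w_i)$ of the CRD mechanism of [12].
3. Add fictitious datasets until each bloc receives its share, and show that their effects cancel.

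*Proof of Theorem 6.* Fix a state $\theta$. By Corollary 4, we need one lottery that meets the constraints of Definition 1 and has ratio 2 on all datasets with state $\theta$.

Suppose some bloc $T$ has $w(T)\ge\frac23$. Return one of its favorites $c$. The other blocs impose no constraint. For an optimal $o$ and $i\in T$, we have $\mathbf R_i(c)\le \mathbf R_i(o)$, so $D(c,o)\le2\mathbf R_i(o)$ by (1). Hence

$$\mathbf R_I(c)-\mathbf R_I(o)\le(1-w(T))D(c,o)\le\tfrac12w(T)D(c,o)\le\mathbf R_I(o).$$

Otherwise, only blocs with $\frac13<w(T)<\frac23$ impose constraints. Call them *medium*; there are at most two. For such a bloc, let $t_T$ be its normalized risk and put $\gamma_T=(1-w(T))/w(T)\in(\frac12,2)$. Its constraint is

$$t_T(p)\le\psi_T:=\frac{\gamma_T^2}{1+\gamma_T^2}.$$

Let $F$ be the compact convex set of lotteries that meet these constraints.

**Scenarios.** A *scenario* consists of a classifier $o$, a function $\rho:\mathcal C\to[0,1]$, and functions $d_i=a_i+b_it_i$ with coefficients as in (2), such that

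$$d_i(c)-d_i(o)\le\rho(c)\le d_i(c)+d_i(o)\qquad\text{for all }i,c.\tag{6}$$

Each dataset with state $\theta$ and each $o\in\mathcal C$ give a *real* scenario, with $d_i=\mathbf R_i/\Delta$ and $\rho=D(o,\cdot)/\Delta$. Each medium bloc $T$ gives one *fictitious* scenario. In it, $o$ is a favorite of $T$, $\rho=t_T$, $d_i=t_T$ for $i\in T$, and $d_i\equiv\frac12$ (with $b_i=0$) for $i\notin T$.

Give the scenarios masses $q_\sigma\ge0$, and suppose that $\bar\rho=\sum_\sigma q_\sigma\rho_\sigma$ is positive on $\mathcal C$. Let $p_q$ be the lottery that picks $\sigma$ with probability proportional to $q_\sigma/\bar\rho(o_\sigma)$ and returns $o_\sigma$. For a fixed agent with normalized risk $t$, put

$$\bar b=\sum_\sigma q_\sigma b_\sigma,\qquad \bar r=\sum_\sigma q_\sigma d_\sigma(o_\sigma),\qquad \beta=\sum_\sigma q_\sigma b_\sigma t(o_\sigma),\qquad\tau=t(p_q).$$

The following lemma is proved in the Appendix.

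**LEMMA 7 (INVERSE DISTANCE).** *(i) $\bar b\tau\le\bar r+\beta$. (ii) If $\gamma\in[\frac12,2]$ and $\tau\ge\frac{\gamma^2}{1+\gamma^2}$, then also $\bar b\gamma/2\le\bar r+\beta$.*

For a real scenario let $G_\sigma(p)=\sum_iw_i\big(d_i(p)-2d_i(o)\big)$. We need $p\in F$ with $G_\sigma(p)\le0$ for all real $\sigma$. By the minimax theorem and compactness, it suffices to prove the following. For each distribution $q^0$ with full support on the real scenarios, some $p\in F$ satisfies

$$\sum_\sigma q^0_\sigma G_\sigma(p)\le0.\tag{7}$$

**Adding the fictitious scenarios.** Add mass $\lambda_T\in[0,\Lambda]$ to $q^0$ on the scenario of each medium bloc $T$. Call the resulting lottery $p_\lambda$. Full support makes $\bar\rho$ positive, so $p_\lambda$ is continuous in $\lambda$. Apply Brouwer's theorem to the map $\lambda_T\mapsto\lambda_T+t_T(p_\lambda)-\psi_T$, truncated to $[0,\Lambda]$. At a fixed point,

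$$\lambda_T>0\Rightarrow t_T(p_\lambda)\ge\psi_T,\qquad \lambda_T<\Lambda\Rightarrow t_T(p_\lambda)\le\psi_T.\tag{8}$$

We claim that this $p_\lambda$ satisfies (7). For agent $i$, let $\bar b^0,\bar r^0$ be the sums over real scenarios only. The fictitious scenarios add nothing to $\beta$, and

$$\bar b=\bar b^0+\sum_{T\ni i}\lambda_T,\qquad\bar r=\bar r^0+\tfrac12\sum_{T\not\ni i}\lambda_T.$$

If $i\in T$ and $\lambda_T>0$, then (8) and Lemma 7 give $\bar r+\beta\ge\bar b\max\{\tau,\gamma_T/2\}\ge\bar b^0\tau+\lambda_T\gamma_T/2$. Otherwise part (i) gives $\bar r+\beta\ge\bar b^0\tau$. In both cases,

$$\bar b^0\tau-\beta-\bar r^0\le\tfrac12\sum_{T\not\ni i}\lambda_T-\tfrac12\sum_{T\ni i}\lambda_T\gamma_T.$$

The left side is the $q^0$-average of $d_i(p_\lambda)-2d_i(o)$. Summing with weights $w_i$ bounds the left side of (7) by

$$\tfrac12\sum_T\lambda_T\big(1-w(T)-w(T)\gamma_T\big)=0.$$

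**Meeting the shares.** By (8), a constraint can fail only if $\lambda_T=\Lambda$. Let $T'$ be the other medium bloc, with $\lambda_{T'}=0$ if there is none. Whenever $\lambda_T>0$,

$$\frac{t_T(p_\lambda)}{1-t_T(p_\lambda)}=\frac{\sum_\sigma q_\sigma t_T(o_\sigma)/\bar\rho(o_\sigma)}{\sum_\sigma q_\sigma(1-t_T(o_\sigma))/\bar\rho(o_\sigma)}\le\Big(\frac{1+\lambda_{T'}}{\lambda_T}\Big)^2.\tag{9}$$

To see this, note that the scenarios other than that of $T$ have total mass $1+\lambda_{T'}$, and that $\bar\rho\ge\lambda_Tt_T$. So the numerator is at most $(1+\lambda_{T'})/\lambda_T$. The scenario of $T$ alone contributes at least $\lambda_T/(1+\lambda_{T'})$ to the denominator.

Suppose $\lambda_T=\Lambda$. If $\lambda_{T'}>0$, then (8) and (9) applied to $T'$ give

$$\lambda_{T'}\le(1+\Lambda)/\gamma_{T'}\le\gamma_T(1+\Lambda),$$

since $w(T)+w(T')\le1$. So, whether or not $\lambda_{T'}>0$, the right side of (9) is at most $(\gamma_T+3/\Lambda)^2$. As $\Lambda\to\infty$, any limit point of the lotteries $p_\lambda$ lies in $F$ and satisfies (7). ∎

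### 3.5 Shared Inputs with Private Information

We now allow the agents to know little or nothing about each other. A random dictator has ratio close to 3 only if, on average, agents are almost indifferent between their favorites and the optimum. A small charge for disagreeing with others is then enough to move an agent toward the optimum.

The *nominate and revise* (NR) mechanism works as follows, with $\lambda=\frac1{400}$.

1. Each agent $i$ privately submits two classifiers: a *ballot* $c_i$ and a *nomination* $s_i$.
2. With probability $1-\lambda$, draw an agent according to the weights, and return her ballot or her nomination with equal probability.
3. Otherwise draw three agents $v,j,j'$ independently according to the weights. Agent $v$, the *reviser*, is shown only their three nominations. She then names a classifier $c$.
4. Let $A(c)$ be the fraction of points at which $c=s_v\ne s_j=s_{j'}$, and let $B=D(s_j,s_{j'})$. With probability
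$$\pi(c)=\frac{A(c)}{A(c)+11B}\qquad(\text{where }0/0=0)$$
return a uniformly random one of $s_j,s_{j'}$. Otherwise return $c$.

The reviser's payoff does not depend on her beliefs. In every perfect Bayesian equilibrium she therefore names a classifier that is optimal for her, on and off the equilibrium path.

**THEOREM 8.** *Assume shared inputs. For every concept class, all weights, every common prior, and every Bayes–Nash equilibrium of NR in which the reviser always chooses optimally, the expected global risk is at most $\left(3-\frac1{2000}\right)\mathbb E[\mathrm{OPT}]$.*

*Proof.* Ballots affect only step 2, so almost surely each $c_i$ minimizes $\mathbf R_i$.

Fix the labels and submissions, and an optimal classifier $o$. Identify each classifier with the set of points at which it differs from $o$. Let $f_i$ be the corresponding set for agent $i$'s labels. Write $|\cdot|$ for the fraction of $X$ in a set, extended linearly to lotteries. With $r_i=|f_i|$,

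$$\mathbf R_i(c)=r_i+|c|-2|c\cap f_i|.\tag{10}$$

Define the nonnegative quantities

$$\ell_i=\mathbf R_i(s_i)-\mathbf R_i(c_i),\qquad g_i=r_i-\mathbf R_i(c_i),$$

$$m_i=|f_i\setminus s_i|+|f_i\setminus c_i|,\qquad e_{ij}=|f_i\cap s_j|+|f_i\cap c_j|.$$

By (10),

$$|c_i|=2|c_i\cap f_i|-g_i,\qquad|s_i|=2|s_i\cap f_i|-g_i+\ell_i.\tag{11}$$

Let $r,\ell,g,m,e$ be the expectations of these quantities over the prior, the equilibrium play, and independent indices drawn according to the weights. Thus $r=\mathbb E[\mathrm{OPT}]$. Put $\sigma=g+m+e$. By (10) and (11), the expected risk in step 2 is exactly

$$3r+\ell/2-\sigma.\tag{12}$$

We next bound the result of a revision, both in equilibrium and after a deviation. Put

$$E=e_{vj}+e_{vj'},\qquad U=e_{jj'}+e_{j'j}+\tfrac12(\ell_j+\ell_{j'}),\qquad N=U+44g_v+2m_v+46E.$$

Then $\mathbb E[U]=2e+\ell$ and $\mathbb E[N]\le\ell+94\sigma$.

**LEMMA 9 (REVISION).** *Suppose the revision uses nominations $\hat s_i\in\{s_i,c_i\}$ for $i=v,j,j'$. Let $h$ be the lottery that results from an optimal choice of the reviser, and let $Q=|(\hat s_j\cap\hat s_{j'})\setminus\hat s_v|$. Then*

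$$\mathbf R_v(h)-r_v\le\tfrac1{11}Q+U\qquad\text{and}\qquad|h|\le\tfrac{23}{11}Q+N.$$

*Proof.* Let $y$ be the uniform lottery over $\hat s_j,\hat s_{j'}$. Let $c$ be the reviser's choice, and write $\pi=\pi(c)$ and $\pi_o=\pi(o)$. Thus $h=(1-\pi)c+\pi y$. Since $A(o)=Q$, the definition of $\pi$ gives

$$(1-\pi)A(c)=11\pi B,\qquad11\pi_oB\le Q.$$

By (11), $|\hat s_j|\le2|\hat s_j\setminus\hat s_{j'}|+2e_{jj'}+\ell_j$, and symmetrically for $j'$. Hence $B/2\le|y|\le B+U$. The reviser could have named $o$, so

$$\mathbf R_v(h)-r_v\le\pi_o|y|\le Q/11+U.$$

This is the first claim.

Next, $\mathbf R_v(c)\ge r_v-g_v$ and $2|y\cap f_v|\le E$, so $\mathbf R_v(h)-r_v\ge\pi|y|-g_v-E$. It follows that $(\pi-\pi_o)|y|\le g_v+E$, and hence $\pi B\le\pi_oB+2(g_v+E)$. Therefore

$$(1-\pi)A(c)\le Q+22(g_v+E).$$

A point of $c\cap f_v$ is counted in $A(c)$ unless it lies outside $\hat s_v$ or inside $\hat s_j\cup\hat s_{j'}$. So $|c\cap f_v|\le A(c)+m_v+E$, which gives

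$$|h\cap f_v|\le Q+22g_v+m_v+23E.$$

The second claim follows from $|h|=\mathbf R_v(h)-r_v+2|h\cap f_v|$. □

**Bounding $Q$.** Let $z(x)$ be the total weight of the agents $i$ with $x\in s_i$. The point $x$ lies in $s_{j'}\setminus s_v$ with probability $z(x)(1-z(x))\le\frac14$. So for fixed $j$ and $W\in\{s_j,c_j\}$,

$$\mathbb E_{v,j'}\,|(W\cap s_{j'})\setminus s_v|\le\tfrac14|W\setminus f_j|+\mathbb E_{j'}[e_{jj'}].\tag{13}$$

By (11), $|s_j\setminus f_j|\le r_j+\ell_j$ and $|c_j\setminus f_j|\le r_j$. In equilibrium, then, $\mathbb E[Q]\le\frac14(r+\ell)+e$. Lemma 9 gives

$$\mathbb E|h|\le\tfrac{23}{44}r+1.6\,\ell+97\sigma.\tag{14}$$

**Bounding the lies.** Let agent $i$ deviate by nominating her ballot. She gains $\frac{1-\lambda}2w_i\ell_i$ in step 2. The revision changes only if she is drawn. In that case she loses at most $\mathbf R_i(h^i)-r_i+g_i$, where $h^i$ is its new outcome. Let $G$ be the expected sum of these bounds over the distinct agents drawn. No deviation is profitable, so summing over agents gives

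$$\tfrac{1-\lambda}2\,\ell\le\lambda G.\tag{15}$$

There are two kinds of terms in $G$.

*The deviator is $v$.* Here $Q\le|\hat s_j|\le2r_j+\ell_j$. By the first claim of Lemma 9, her expected term is at most $g+\frac1{11}(2r+\ell)+2e+\ell$.

*The deviator is $j\ne v$.* Here $Q\le|(c_j\cap s_{j'})\setminus s_v|+2e_{jj'}$. The last summand covers the case $j'=j$, in which $Q\le|c_j|\le2|c_j\cap f_j|$. By (13), this bound has expectation at most $r/4+3e$. Since $\mathbf R_j(h^j)-r_j\le|h^j|$, her expected term is at most $g+\frac{23}{11}(r/4+3e)+\ell+94\sigma$. The same bound holds for $j'$.

Adding the three terms,

$$G\le\tfrac{27}{22}r+3.1\,\ell+203\sigma.\tag{16}$$

Inequality (15) reads $399\ell\le2G$, so (16) implies $\ell\le r/150+2\sigma$. Finally, $\mathbf R_I(h)\le\mathrm{OPT}+|h|$. By (12) and (14)–(16), the expected risk of NR is at most

$$\begin{aligned}(1-\lambda)(3r-\sigma)+\lambda\big(G+r+\mathbb E|h|\big)&\le3r-(1-\lambda)\sigma+\lambda\big(-\tfrac r4+5\ell+300\sigma\big)\\&\le3r-(1-\lambda)\sigma+\lambda\big(-\tfrac r5+310\sigma\big)\\&\le\big(3-\tfrac1{2000}\big)r.\qquad\blacksquare\end{aligned}$$

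## 4. DISCUSSION

Under complete information, the absence of money costs a factor of 3 in general, and a factor of 2 with shared inputs. These losses arise because equilibrium behavior does not reveal the scale of an agent's risk. The further losses of SP mechanisms are the price of dominant strategies. Theorem 8 shows that, for shared inputs and large $n$, part of this price can be avoided however little the agents know about each other.

The proofs of Theorems 5 and 6 use only inequality (1), boundedness and finiteness. They therefore also cover any finite label set with a metric loss.

**Agents who learn to play.** Knowledge of the state can be replaced by repeated play, at the cost of an additive error. The following is proved in the Appendix.

**PROPOSITION 10.** *Let $L=3$, or $L=2$ if inputs are shared. For all public data and every $\epsilon>0$ there is a finite simultaneous-move mechanism with the following property. On every dataset with no indifferent agent, exactly one strategy profile survives iterated elimination of strictly dominated strategies, and its risk is at most $L\cdot\mathrm{OPT}+\epsilon$.*

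That profile is the only correlated equilibrium. So if the agents repeat the game using regret matching [11], which needs no knowledge of the others' labels, their long-run average risk satisfies the same bound. We make no claim about the speed of convergence.

**Future research.** Three gaps remain. First, the games behind Theorems 5 and 6 are large and rely on small incentives, and we have not made them efficient. Second, under arbitrary priors the optimal ratio for shared inputs is only known to lie between 2 and $2.9995$. Third, we do not know whether a constant ratio is possible when inputs are not shared *and* the prior is arbitrary. We consider this the main open question.

## 5. REFERENCES

[1] D. Abreu, P. K. Dutta, and L. Smith. The folk theorem for repeated games: A NEU condition. *Econometrica*, 62(4), 1994.

[2] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5):993–1008, 1992.

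[3] D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. *Econometrica*, 59(4), 1991.

[4] H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: The case of dichotomous preferences. arXiv:1712.02542, 2017.

[5] E. Balkanski and C. Zhu. Strategyproof learning with advice. arXiv:2411.07354, 2024.

[6] T. Börgers and D. Smith. Robust mechanism design and dominant strategy voting rules. *Theoretical Economics*, 9(2), 2014.

[7] M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. In *Proc. of SODA*, 2022.

[8] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179, 2007.

[9] M. Feldman, A. Fiat, and I. Golomb. On voting and facility location. In *Proc. of EC*, 2016.

[10] J. Glazer and M. Perry. Virtual implementation in backwards induction. *Games and Economic Behavior*, 15:27–32, 1996.

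[11] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5), 2000.

[12] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *Proc. of AAMAS*, pages 319–326, 2011.

[13] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification under constant hypotheses: A tale of two functions. In *Proc. of AAAI*, pages 126–131, 2008.

[14] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification with shared inputs. In *Proc. of IJCAI*, pages 220–225, 2009.

[15] R. Meir, A. D. Procaccia, and J. S. Rosenschein. On the limits of dictatorial classification. In *Proc. of AAMAS*, pages 609–616, 2010.

[16] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[17] T. Roughgarden. The price of anarchy in games of incomplete information. In *Proc. of EC*, 2012.

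[18] N. Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.

## APPENDIX

*Proof of Lemma 7.* Rescaling $q$ changes neither $p_q$ nor the claims, so let $q$ be a probability distribution. We treat $a=a_\sigma$, $b=b_\sigma$, $t=t(o_\sigma)$ and $\bar\rho=\bar\rho(o_\sigma)$ as random variables. Averaging (6) gives

$$\bar bt-\beta\le\bar\rho\le\bar bt-\beta+2\bar r.\tag{17}$$

We also have $\bar r\ge\beta$, and $\bar r\ge\mathbb E[t]/2$ by (3). By definition, $\tau=\mathbb E[t/\bar\rho]\,/\,\mathbb E[1/\bar\rho]$.

**Part (i).** If $\bar r=0$ then $\tau=0$, and we are done. Otherwise put $y=(\bar bt-\beta)/\bar r\ge-1$ and $H=\bar r(y-1)/\bar\rho$. The claim is equivalent to $\mathbb E[H]\le0$.

By (17), $H\le\frac{y-1}y$ when $y\ge1$, and $H\le\frac{y-1}{y+2}$ when $y\le1$. In both cases,

$$H\le\frac y4\qquad\text{and}\qquad H\le\frac{3y}4-\frac12.$$

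For $y\ge1$ these follow from $(y-2)^2\ge0$ and $3y^2-6y+4\ge0$. For $y\le1$ they follow from $y^2-2y+4\ge0$ and $3y^2\ge0$.

Mixing the two bounds with weights $1-b$ and $b$ gives $H\le y/4+b(y-1)/2$. Since $\mathbb E[by]=0$ and $\mathbb E[y]\le2\bar b$, we obtain $\mathbb E[H]\le0$.

**Part (ii).** Suppose, towards a contradiction, that $\bar r+\beta<\bar b\gamma/2$. Then $\bar b>0$. Put $\mu=\beta/\bar b$, $u=\mu/\gamma$ and $x=t/\gamma$. Since $\bar r\ge\beta$, we have $0\le u<\frac14$. By (17),

$$\gamma(x-u)\le\bar\rho/\bar b\le\gamma(x+1-3u).$$

Define

$$H=\frac{(1+\gamma^2)t-\gamma^2}{\bar\rho/\bar b},\qquad V=\gamma\,\frac{5x-1-u}{1-2u}.$$

The hypothesis on $\tau$ says that $\mathbb E[H]\ge0$. We claim that

$$H\le\min\Big\{\frac1{1-\mu},\ \frac V2,\ V\Big\}.\tag{18}$$

On $[\frac12,2]$ we have $1+\gamma^2\le\frac52\gamma$, so $\frac{\gamma^2}{1+\gamma^2}\ge\frac25\gamma>\mu$. If $H>0$, it follows that $t>\mu$ and $H\le\frac{(1+\gamma^2)t-\gamma^2}{t-\mu}$. This expression increases in $t$, and equals $\frac1{1-\mu}$ at $t=1$. That proves the first bound in (18).

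For the other two bounds, note that the numerator of $H$ is at most $\gamma^2(5x-2)/2$.

*Case 1: $x>\frac25$.* Then $V>0$ and

$$H\le\frac{\gamma(5x-2)}{2(x-u)}\le\frac V2\le V.$$

The middle inequality is equivalent to $5x^2-(6-4u)x+2-3u+u^2\ge0$. This holds because the discriminant $4(-1+3u-u^2)$ is negative.

*Case 2: $x\le\frac25$.* Then $H\le0$ and

$$H\le\frac{\gamma(5x-2)}{2(x+1-3u)}\le V.$$

The last inequality is equivalent to $10x^2+(3-22u)x+6u^2\ge0$. Since $x\ge0$ and $3\ge12u$, the left side is at least $10x^2-10ux+6u^2\ge0$. Averaging $H\le0$ and $H\le V$ gives $H\le V/2$.

We now deduce from (18) that

$$H\le\frac{2a}{1-\mu}+bV.$$

If $b\ge\frac12$, then $bV$ lies between $V/2$ and $V$. If $b<\frac12$, then $2a\ge1-2b$, so the right side is at least $(1-2b)\frac1{1-\mu}+2b\frac V2$.

Finally, $\mathbb E[bx]=\bar bu$, and $2\mathbb E[a]=2(\bar r-\beta)<\bar b\gamma(1-4u)$. Hence

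$$\mathbb E[H]<\bar b\gamma(1-4u)\Big(\frac1{1-\mu}-\frac1{1-2u}\Big)\le0,$$

because $\mu=\gamma u\le2u$. This is a contradiction. □

*Proof of Proposition 10.* Take the game of Lemma 3, with parameter $\min\{\epsilon,1\}/2$, for the rule of Theorem 5 or Theorem 6. Modify it in two ways. Replace each chosen move by a uniformly random move with probability $\xi$, and perturb each terminal lottery by at most $\xi$. The agents submit their entire strategies simultaneously.

Fix a nonzero normalized risk, a pure strategy profile, and two moves at one node. The difference between the values of the two moves is a nonconstant affine function of the terminal lotteries. There are finitely many such functions, so we can choose the perturbation to make all of them nonzero.

Every node is now reached with positive probability under every profile. Once the moves at all later nodes are fixed, a strategy that does not make the unique best move at the current node is strictly dominated. So only the backward-induction profile survives.

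There are finitely many states and pure profiles. For small enough $\xi$, the surviving profile at every state without indifferent agents is therefore an SPE of the unperturbed game. Its risk in the two games differs by at most $\epsilon/2$. ∎
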